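# Limits of level set methods for finding saddle points of large Morse index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level set method for a saddle point of Morse index $m$ cuts a superlevel set with an $m$-dimensional affine space and minimizes the diameter of the slice. We ask when a useful slice exists, for functions on $\mathbb R^n$ whose gradient multiplies all distances by a factor between $1-\varepsilon$ and $1+\varepsilon$, where $\varepsilon\le\frac12$. Let $d=\min(m,n-m)$. If $\varepsilon\log(2d)$ is below a small absolute constant, then each level below the critical value has a compact slice around the saddle point. If it is above a large absolute constant, there is a function for which every nonempty slice at or below the critical value reaches the boundary of the search region. In the second regime, and for $n\ge 2m$, the worst case of the $k$th Courant–Fischer min-max value, $k\le m$, is $2k/m-1+O(\varepsilon)$. So linear subspaces can be guaranteed to detect only about half of the Morse index.

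## 1. Introduction

The *Morse index* of a nondegenerate critical point of $f:\mathbb R^n\to\mathbb R$ is the number $m$ of negative eigenvalues of its Hessian. Just below the critical value, the sublevel set contains an $(m-1)$-sphere around the point. Linking theorems allow this sphere to be curved. A numerical method is simpler if the sphere is flat, that is, contained in an $m$-dimensional affine space. In this paper we determine when flat spheres are enough.

For $m=1$ the sphere is a pair of points, so flatness costs nothing. Lewis and Pang [LP] used closest pairs of points in two components of a sublevel set to find mountain passes. Pang [P] extended the method to general $m$ through the problem
$$\min_{S}\ \operatorname{diam}\big(S\cap \operatorname{lev}_{\ge l}f\cap U\big),\tag{1.1}$$
where $S$ ranges over $m$-dimensional affine spaces and $U$ is an open search region. For locally Lipschitz $f$, he showed that if the optimal pairs converge to one point while the levels increase to its value, then that point is critical [P, Proposition 3.2]. Near a nondegenerate critical point of a $\mathcal C^2$ function, he obtained superlinear convergence under a uniqueness assumption [P, Theorem 7.10].

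Between these two settings lie the functions with a bi-Lipschitz gradient. Su, Zhang and Zhao [SZZ] showed that the unique critical point of such a function can be found at a linear rate that does not depend on the dimension. They also gave examples with no fixed convex–concave splitting. Problem (1.1) needs much less than a fixed splitting, since $S$ and $U$ may change with the level. One might therefore expect it to work on this class, at least when both Lipschitz constants are close to $1$.

Suppose the gradient multiplies distances by a factor in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon\le\frac12$, and put $d=\min(m,n-m)$. We prove the following, with absolute constants $c_0,C_0>0$.

1. If $\varepsilon\ge C_0/\log(2d)$, there is such a function for which no nonempty slice in (1.1) is compact, for any bounded $U$ and any level at or below the critical value (Section 3). Newton's method finds the saddle point of this function in one step.
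2. If $\varepsilon\le c_0/\log(2d)$, every such function has compact slices at all levels below the critical value. Suitably localized, (1.1) has nearly the same value as for a quadratic (Section 4).
3. For $n\ge2m$ and $\varepsilon\ge C_0/\log(2m)$, consider flat spheres of a given radius, centered at the critical point and lying below the critical value. The largest dimension that can be guaranteed is $(\frac12+O(\varepsilon))m$ (Section 5).

The closest earlier work concerns John's problem [J] of approximating a near-isometry by an isometry. Kalton [K] proved an error bound $C\varepsilon\log(2n)$ on the unit ball. Examples of Matoušková [M], made from logarithmic spirals, show that the logarithm is needed. Rotating each coordinate by an angle that depends on the logarithm of its size is an idea from that work and from Kalton and Peck [KP].

Our construction applies such rotations to a potential, along a redundant random family of directions. The redundancy is what gives the sharp constant $\frac12$. Theorem 4.2 improves Kalton's bound for gradients, replacing $n$ by $d$. Section 5 combines a degree argument on covariance matrices with an inequality of Gordon [G]. We do not optimize constants, and the dimensions in our example are very large.

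## Notation

- $\operatorname{lev}_{\ge l}f$ is the set $\{x\mid f(x)\ge l\}$, and $\mathbb B(x,r)$ is a closed Euclidean ball.
- $\operatorname{lin}(S)$ is the linear space parallel to an affine space $S$.
- $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms. For a random vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.
- $C$ denotes an absolute constant that may change from line to line. Constants in $O(\cdot)$ are also absolute.
- Throughout, $1\le m<n$, $d=\min(m,n-m)$ and $0<\varepsilon\le\frac12$.

## 2. Saddle points with nearly isometric gradient

**Definition 2.1.** (Function class) The class $\mathcal F(n,m,\varepsilon)$ consists of the $\mathcal C^1$ functions $f:\mathbb R^n\to\mathbb R$ with $f(0)=0$ and $\nabla f(0)=0$ such that
$$(1-\varepsilon)|x-y|\le|\nabla f(x)-\nabla f(y)|\le(1+\varepsilon)|x-y|\quad\text{for all }x,y,\tag{2.1}$$
and whose Hessian has exactly $m$ negative eigenvalues almost everywhere.

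The Hessian exists almost everywhere by Rademacher's theorem, and its eigenvalues are within $\varepsilon$ of $\pm1$. The origin is the only critical point, and $|2f(x)|\le(1+\varepsilon)|x|^2$. The class is invariant under the rescaling $f\mapsto r^{-2}f(r\,\cdot)$.

**Definition 2.2.** (Enclosed slice) A *slice at level $l$* is a set $S\cap\operatorname{lev}_{\ge l}f\cap U$, where $S$ is an $m$-dimensional affine space and $U$ is bounded and open. It is *enclosed* if it is nonempty and compact.

The boundary in $S$ of an enclosed slice lies in $\{f=l\}$, and it serves as the linking set in [P]. The closure of any other nonempty slice meets $\partial U$.

For $f\in\mathcal F(n,m,\varepsilon)$ we write
$$F=\nabla f,\qquad G(x)=\tfrac12\big(x-F(x)\big).$$
The map $G$ is $2$-Lipschitz. For a quadratic with Hessian eigenvalues $\pm1$, it is the orthogonal projection onto the negative eigenspace. In general it behaves like a projection when tested on two vectors at a time.

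**Lemma 2.3.** (Approximate identities) *Let $f\in\mathcal F(n,m,\varepsilon)$, $|x|,|y|\le r$ and $|\alpha|,|\beta|\le4$. Then:*

(a) *$F(\alpha x+\beta y)=\alpha F(x)+\beta F(y)+O(\varepsilon r)$, and likewise for $G$.*

(b) *$f(x+y)=f(x)+f(y)+\langle F(x),y\rangle+O(\varepsilon r^2)$.*

(c) *The numbers $\langle G(x),y\rangle$, $\langle x,G(y)\rangle$ and $\langle G(x),G(y)\rangle$ agree up to $O(\varepsilon r^2)$. Also $2f(x)=|x|^2-2|G(x)|^2+O(\varepsilon r^2)$.*

(d) *$G(G(x))=G(x)+O(\varepsilon r)$.*

*Proof.* Polarizing (2.1) gives
$$\langle F(x),F(y)\rangle=\langle x,y\rangle+O(\varepsilon r^2).\tag{2.2}$$
The range of $F$ is open by invariance of domain and closed by (2.1), so $F$ is onto. If $w=F(\alpha x+\beta y)-\alpha F(x)-\beta F(y)$ is nonzero, choose $z$ with $F(z)=rw/|w|$. Then $|z|\le2r$, and (2.2) gives $r|w|=\langle w,F(z)\rangle=O(\varepsilon r^2)$. This proves (a).

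By (a),
$$f(x+y)-f(x)=\int_0^1\langle F(x+ty),y\rangle\,dt=\langle F(x),y\rangle+\tfrac12\langle F(y),y\rangle+O(\varepsilon r^2).$$
Taking $x=0$ gives $2f(y)=\langle F(y),y\rangle+O(\varepsilon r^2)$, and (b) follows.

Exchanging $x$ and $y$ in (b) shows that $\langle F(x),y\rangle=\langle x,F(y)\rangle+O(\varepsilon r^2)$. Together with (2.2) and the formula for $2f$, this gives (c) on expanding $G$. Finally, (c) gives $\langle G(G(x))-G(x),y\rangle=O(\varepsilon r^2)$ for all $|y|\le r$, which is (d). ∎

On average over a Gaussian measure, such maps are close to linear, with no dependence on the dimension.

**Lemma 2.4.** (Gaussian linearization) *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be continuous with at most linear growth, and suppose that*
$$\Big|\Psi\Big(\frac{x+y}{\sqrt2}\Big)-\frac{\Psi(x)+\Psi(y)}{\sqrt2}\Big|\le\eta(|x|+|y|)\quad\text{for all }x,y.$$
*Let $g$ be a standard Gaussian vector in $\mathbb R^q$, let $A\in\mathbb R^{n\times q}$, and put $\widehat A=\mathbb E[\Psi(Ag)g^T]$. Then $\ker A\subset\ker\widehat A$ and*
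$$\|\Psi(Ag)-\widehat Ag\|_2\le10\eta\|A\|_F.$$

*Proof.* If $Av=0$, then $\langle g,v\rangle$ is independent of $Ag$, so $\widehat Av=0$.

Write $\Psi(Ag)=\sum_{k\ge0}\Psi_k(g)$ for the Hermite expansion, so that $\Psi_1(g)=\widehat Ag$. Apply the hypothesis to $Ag$ and $Ag'$, with $g'$ an independent copy of $g$, and take the conditional expectation given $g$. This yields
$$\Big\|(1-\sqrt2)\Psi_0+\sum_{k\ge2}(2^{-k/2}-2^{-1/2})\Psi_k(g)\Big\|_2\le2\eta\|A\|_F.$$
The terms are orthogonal, and every coefficient has modulus greater than $\frac15$. ∎

## 3. A saddle point with no enclosed slices

In this section $d$ exceeds a sufficiently large absolute constant, and
$$N=d^3,\qquad\tau=d^{-1/12},\qquad\rho=\tau^4.$$
We first choose the directions along which a quadratic will be twisted.

**Lemma 3.1.** (Choice of directions) *There are unit vectors $v_1,\dots,v_N,w_1,\dots,w_N\in\mathbb R^d$ with the following properties.*

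(i) *$|\langle v_h,v_j\rangle|\le\rho$ and $|\langle w_h,w_j\rangle|\le\rho$ for $h\ne j$.*

(ii) *For all $d\times d$ matrices $A,B$ with $\|A\|,\|B\|\le1$, there is an index $j$ such that*
$$|\langle Av_j,v_j\rangle-\operatorname{tr}(A)/d|\le\rho\quad\text{and}\quad\max_h|\langle Bv_j,w_h\rangle|\le\rho.$$

(iii) *Property (ii) also holds with the two families exchanged.*

*Proof.* Choose all the vectors independently and uniformly on the sphere. For a uniform unit vector $v$, and for $|a|\le1$ and $\|A\|\le1$, we have the standard bounds
$$\mathbb P(|\langle v,a\rangle|>t)\le2e^{-dt^2/2},\qquad\operatorname{Var}\langle Av,v\rangle\le2/d.$$
Since $d\rho^2=d^{1/3}$, property (i) holds with probability tending to $1$.

Fix the $w_h$ and a pair $(A,B)$. A given $j$ violates one of the inequalities in (ii), with $\rho/2$ in place of $\rho$, with probability at most
$$8d^{-1/3}+2Ne^{-d^{1/3}/8}\le\tfrac12.$$
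So all $j$ fail with probability at most $2^{-N}$.

The unit ball of the operator norm has a $\rho/4$-net of size at most $(1+8/\rho)^{d^2}$, and $(1+8/\rho)^{2d^2}2^{-N}\to0$. Passing from the net to arbitrary $A,B$ changes each expression in (ii) by at most $\rho/2$. Thus (ii) holds with probability tending to $1$, and by symmetry so does (iii). ∎

Write $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$, and regard $\mathbb R^d$ as the span of the first $d$ coordinates in either factor. Define the real-linear maps
$$\zeta_j(x)=\langle v_j,y\rangle+\mathrm i\langle w_j,z\rangle\in\mathbb C.$$
Choose a smooth function $\chi:\mathbb R\to[0,\pi]$ that equals $0$ on $(-\infty,\log\tau]$ and $\pi$ on $[\frac12\log\tau,\infty)$, with $|\chi'|+|\chi''|\le C/\log d$. Our function is given by $f(0)=0$ and
$$2f(x)=|z|^2-|y|^2+\sum_{j=1}^N\operatorname{Re}\big[(1-e^{\mathrm i\theta_j(x)})\,\zeta_j(x)^2\big],\qquad\theta_j(x)=\chi\Big(\log\frac{|\zeta_j(x)|}{|x|}\Big).\tag{3.1}$$
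Here $\theta_j=0$ where $\zeta_j=0$. The function $f$ is even, homogeneous of degree $2$, and $\mathcal C^\infty$ away from $0$.

We also need a smooth version. Fix a smooth positive function $\nu$ on $[0,\infty)$ that is constant near $0$, with $\nu(t)\ge t$ for all $t$ and $\nu(t)=t$ for $t\ge1$. Define $\tilde f$ by (3.1), with the denominator $|x|$ replaced by $\nu(|x|)$. Then $\tilde f$ is $\mathcal C^\infty$, is quadratic near $0$, and equals $f$ outside the unit ball.

**Lemma 3.2.** (Hessian estimate) *The functions $f$ and $\tilde f$ belong to $\mathcal F(n,m,\varepsilon_d)$, where $\varepsilon_d=C/\log d$.*

*Proof.* Fix $x\ne0$, and call $j$ *active* if $|\zeta_j(x)|\ge\tau|x|$. The other terms of the sum vanish near $x$, for both $f$ and $\tilde f$.

Consider any set of at most $s=\lceil2\tau^{-2}\rceil$ indices. By Lemma 3.1(i), the Gram matrices of the corresponding $v_j$, and of the corresponding $w_j$, are within $s\rho\le3\tau^2$ of the identity. If $s$ indices were active, summing $|\zeta_j(x)|^2$ over them would give $2\le s\tau^2\le1+3\tau^2$, which is false. Hence the active set $\mathcal I$ has fewer than $s$ elements, and
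$$\sum_{j\in\mathcal I}|\zeta_j(\xi)|^2\le2|\xi|^2\quad\text{for all }\xi.\tag{3.2}$$

Differentiate at $x$ along a unit vector $\xi=(\xi_y,\xi_z)$. Put $b_j=|\zeta_j(\xi)|/|\zeta_j(x)|+1/|x|$. With either denominator, the logarithm in (3.1) has first derivative $O(b_j)$ and second derivative $O(b_j^2)$. So the first two derivatives of $e^{\mathrm i\theta_j}$ are $O(b_j/\log d)$ and $O(b_j^2/\log d)$.

By (3.2), the terms of $\langle\nabla^2f(x)\xi,\xi\rangle$ in which some $e^{\mathrm i\theta_j}$ is differentiated have total size at most
$$\frac C{\log d}\sum_{j\in\mathcal I}\big(b_j|\zeta_j(x)||\zeta_j(\xi)|+b_j^2|\zeta_j(x)|^2\big)\le\frac C{\log d}\sum_{j\in\mathcal I}\Big(|\zeta_j(\xi)|^2+\frac{|\zeta_j(x)|^2}{|x|^2}\Big)\le\frac C{\log d}.$$
The remaining terms make up the quadratic form
$$\xi\mapsto|\xi_z|^2-|\xi_y|^2+\sum_{j\in\mathcal I}\operatorname{Re}\big[(1-e^{\mathrm i\theta_j(x)})\,\zeta_j(\xi)^2\big].\tag{3.3}$$

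Let $V$ be the matrix with columns $v_j$, $j\in\mathcal I$. Replace it by $V(V^TV)^{-1/2}$, which has orthonormal columns and is within $3\tau^2$ of $V$. Do the same for the $w_j$. This changes (3.3) by $O(\tau^2)$ on unit vectors.

After the change, the planes spanned by $(v_j,0)$ and $(0,w_j)$ are mutually orthogonal, and the form splits. On the $j$th plane it is $-\operatorname{Re}[e^{\mathrm i\theta_j}\zeta_j^2]$, with eigenvalues $1$ and $-1$. On the orthogonal complement of the planes it is $|\xi_z|^2-|\xi_y|^2$. Thus $\nabla^2f(x)$ has $m$ eigenvalues within $\varepsilon_d$ of $-1$, and $n-m$ within $\varepsilon_d$ of $1$. The same holds for $\tilde f$.

It remains to check (2.1). Euler's identity $F(x)=\nabla^2f(x)x$ shows that $|F(x)|$ is comparable to $|x|$. So $F$ is a proper local diffeomorphism of $\mathbb R^n\setminus\{0\}$ to itself. This space is simply connected since $n\ge3$, so $F$ is a diffeomorphism. Integrating the derivative bounds for $F$ and $F^{-1}$ along segments that avoid $0$, and using continuity, gives (2.1). The same argument applies to $\nabla\tilde f$ on $\mathbb R^n$. ∎

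We next show that a large subspace cannot avoid the twisted directions.

**Lemma 3.3.** (Values on subspaces) *For $1\le k\le d$, every linear subspace of dimension $m-d+k$ contains a unit vector $u$ with*
$$2f(u)\ge\frac{2k}d-1-\frac C{\log d}.$$

*Proof.* We first claim that if a unit vector $u=(y,z)$ satisfies $|\langle w_h,z\rangle|\le2\tau^2$ for all $h$, then for every $j$,
$$2f(u)\ge1-2|y|^2+2\langle v_j,y\rangle^2-18\tau.\tag{3.4}$$
For an active index $h$, write $\zeta_h(u)=a+\mathrm ib$, so that $|b|\le2\tau|\zeta_h(u)|$. The corresponding term in (3.1) is
$$(1-\cos\theta_h)(a^2-b^2)+2ab\sin\theta_h\ge(1-\cos\theta_h)a^2-8\tau|\zeta_h(u)|^2.$$
By (3.2), the losses add up to at most $16\tau$. If $\langle v_j,y\rangle^2\ge\tau$, then $\theta_j=\pi$ and the $j$th term supplies $2\langle v_j,y\rangle^2$. Otherwise this quantity is less than $2\tau$. This proves (3.4).

If $k<2\tau d$, the lemma follows from $2f(u)\ge-1-\varepsilon_d$. So suppose $k\ge2\tau d$. The given subspace contains a $k$-dimensional subspace on which $y\in\mathbb R^d$. Diagonalizing the form $|y|^2$ splits this subspace as $S_1\oplus S_2$, with $|y|^2\le\tau|x|^2$ on $S_1$ and $|y|^2\ge\tau|x|^2$ on $S_2$.

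**Case 1: $\dim S_1\ge\tau d$.** Choose a linear map $W$ from $\mathbb R^d$ onto $S_1$ such that $A=W^TW$ is an orthogonal projection. Let $Bv$ consist of the first $d$ coordinates of the $z$-part of $Wv$. For the index $j$ from Lemma 3.1(ii), we have $|Wv_j|^2\ge\tau-\rho\ge\tau/2$. The vector $u=Wv_j/|Wv_j|$ therefore satisfies
$$|\langle w_h,z\rangle|\le\rho\sqrt{2/\tau}\le2\tau^2\quad\text{for all }h.$$
By (3.4), $2f(u)\ge1-20\tau$.

**Case 2: $\dim S_2>k-\tau d$.** The map $(y,z)\mapsto y$ is injective on $S_2$. Let $A$ be the orthogonal projection of $\mathbb R^d$ onto its image, and define the linear map $L$ by $(Av,Lv)\in S_2$. Then $\|L\|\le\tau^{-1/2}$. Let $B$ consist of the first $d$ rows of $\tau^{1/2}L$. For the index $j$ from Lemma 3.1(ii),
$$p:=\langle Av_j,v_j\rangle=|Av_j|^2\ge k/d-\tau-\rho\ge\tau/2.$$
Put $\kappa=|(Av_j,Lv_j)|\ge\sqrt p$ and $u=(y,z)=(Av_j,Lv_j)/\kappa$. Then
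$$|\langle w_h,z\rangle|\le\sqrt2\,\rho/\tau\le2\tau^2,\qquad|y|^2-\langle v_j,y\rangle^2=\frac{p-p^2}{\kappa^2}\le1-p.$$
By (3.4), $2f(u)\ge2p-1-18\tau\ge2k/d-1-22\tau$. ∎

Problem (1.1) also allows affine spaces that miss the origin, and arbitrary regions $U$. The next lemma shows that this freedom does not help.

**Lemma 3.4.** (Escape along rays) *The function $f$ has no enclosed slice at any level $l\le0$.*

*Proof.* Suppose that $K=S\cap\operatorname{lev}_{\ge l}f\cap U$ is enclosed. No ray contained in $S\cap\operatorname{lev}_{\ge0}f$ can start in $K$, because its first point outside $U$ would be a limit of points of $K$.

**Claim: no $x\in K$ satisfies $f(x)\ge|x|^2/4$.** By Lemma 3.3 with $k=d$, there is a unit vector $u\in\operatorname{lin}(S)$ with $f(\pm u)\ge\frac14$. Given such an $x$, choose the sign of $u$ so that $\langle F(x),u\rangle\ge0$. Lemma 2.3(b) gives
$$f(x+tu)\ge(\tfrac14-C\varepsilon_d)(|x|^2+t^2)\ge0\quad\text{for all }t\ge0.$$
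This is a ray of the excluded kind, and the claim follows.

Let $x_0$ maximize $f$ on $K$. It is a local maximizer of $f$ on $S$, and $x_0\ne0$ by the claim. If $0\in S$, then $2f(x_0)=\langle F(x_0),x_0\rangle=0$, and $\{tx_0\mid t\ge1\}$ is an excluded ray. So $0\notin S$.

The space $Y=\operatorname{lin}(S)\oplus\mathbb Rx_0$ thus has dimension $m+1$. It meets the positive spectral subspace of every Hessian of $f$ in a nonzero vector. The matrix $H=\nabla^2f(x_0)$ is negative semidefinite on $\operatorname{lin}(S)$, and $Hx_0=F(x_0)$ is orthogonal to $\operatorname{lin}(S)$. Since $H$ is not negative semidefinite on $Y$, we conclude that $2f(x_0)=\langle Hx_0,x_0\rangle>0$.

Now let $x_1$ maximize $2f(x)/|x|^2$ on $K$, with value $\lambda>0$. Since $f(x_1)>0\ge l$, the point $x_1$ is interior to $K$ relative to $S$. By homogeneity, $f-\frac\lambda2|\cdot|^2$ has a local maximum on $Y$ at $x_1$. Hence $\nabla^2f(x_1)\le\lambda I$ on $Y$, and so $\lambda\ge1-\varepsilon_d\ge\frac12$. This contradicts the claim. ∎

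**Theorem 3.5.** (Failure above the threshold) *There is an absolute constant $C_0$ with the following property. If $C_0/\log(2d)\le\varepsilon\le\frac12$, then $\mathcal F(n,m,\varepsilon)$ contains an even function $f$, homogeneous of degree $2$ and $\mathcal C^\infty$ away from $0$, such that:*

(a) *For $1\le k\le d$, every subspace of dimension $m-d+k$ contains a unit vector $u$ with $2f(u)\ge2k/d-1-\varepsilon$.*

(b) *There is no enclosed slice at any level $l\le0$.*

(c) *Statements (a) and (b) hold for $-f$, with $n-m$ in place of $m$.*

*Moreover, for every $l_0<0$, the class contains a function that is $\mathcal C^\infty$ on all of $\mathbb R^n$ and has no enclosed slice at any level $l\le l_0$.*

*Proof.* A large $C_0$ forces $d$ to be large, so Lemmas 3.2–3.4 give membership in the class, (a) and (b). The function $-f$ has the form (3.1), with $(y,v_j)$ and $(z,w_j)$ exchanged and $\chi$ replaced by $-\chi$. The sign of $\chi$ was never used, so Lemma 3.1(iii) gives (c).

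Both $f$ and $\tilde f$ exceed $-1$ on the unit ball, and they agree outside it. Hence they have the same superlevel sets for $l\le-1$. Rescaling $\tilde f$ proves the last statement. ∎

**Example 3.6.** (Behavior of the algorithms) Take $f$ from Theorem 3.5 and a bounded open neighborhood $U$ of $0$. If $x,y$ attain the diameter of a slice at a level $l\le0$, then $|x-y|\ge\operatorname{dist}(x,\partial U)$. So the pairs in (1.1) cannot converge to the saddle point, however the affine spaces are chosen.

The fast method of [P, Algorithm 6.5] obtains its next level by minimizing over an $(n-m)$-dimensional affine space. By (c), $f$ is unbounded below on every such space. In contrast, Euler's identity gives $x-\nabla^2f(x)^{-1}\nabla f(x)=0$ for every $x\ne0$.

**Remark 3.7.** (The obstruction is not topological) Let $n=2m$ and $0\le t\le1-2\varepsilon_d$, and put $f_t=f+\frac t2|\cdot|^2$. Its Hessian $H$ has signature $(m,m)$ and satisfies $Hx=\nabla f_t(x)$. So $\{f_t=0\}$ is a smooth hypersurface in $\mathbb{RP}^{2m-1}$. Its second fundamental form is induced by $H$ on $(Hx)^\perp/\mathbb Rx$, and has signature $(m-1,m-1)$. Lemma 3.2 also applies with $s\chi$ in place of $\chi$, for $0\le s\le1$. Hence this hypersurface is isotopic to a quadric through hypersurfaces of the same kind.

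A conjecture of Arnold, stated in [KN, Conjecture 1], would place a projective subspace of dimension $m-1$ on each side. Lemma 3.3 measures how far that is from holding here. For $t=1-2\varepsilon_d$, the side $\{f_t\le0\}$ contains no projective subspace of dimension greater than $Cm/\log m$.

## 4. Existence of slices below the threshold

We now show that the rate $1/\log(2d)$ in Theorem 3.5 is optimal. We begin with a reduction that is also used in Section 5.

**Remark 4.1.** (Hessian at the origin) Let $f\in\mathcal F(n,m,\varepsilon)$, and let $a$ be a point where the Hessian exists and has index $m$. The function
$$x\mapsto f(a+x)-f(a)-\langle F(a),x\rangle$$
is in the same class, and its gradient is uniformly within $3|a|$ of $F$. We can let $a\to0$ through such points. Since Grassmannians are compact, it suffices to prove Theorem 4.2 and Lemma 5.1 when the Hessian exists at $0$ and has index $m$.

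In that case, let $P_0$ be the orthogonal projection onto its negative spectral subspace. Then
$$|G(x)-P_0x|\le\varepsilon|x|\quad\text{for all sufficiently small }x.\tag{4.1}$$

**Theorem 4.2.** (Quadratic model at each scale) *For every $f\in\mathcal F(n,m,\varepsilon)$ and $r>0$, there is a symmetric orthogonal matrix $J$ with $m$ negative eigenvalues such that*
$$|\nabla f(x)-Jx|\le C\varepsilon\log(2d)\,r\quad\text{for all }|x|\le r.$$

The proof needs the following lemma, a variant of Kalton's estimate [K] in which only the dimension of the domain matters. Its dyadic argument goes back to Enflo, Lindenstrauss and Pisier [ELP], and its use of Gaussian vectors follows the proof of Maurey's extension theorem.

**Lemma 4.3.** (Linearization on a subspace) *Let $f\in\mathcal F(n,m,\varepsilon)$, let $E$ be a subspace of dimension $q\ge1$, and let $r>0$. There is a linear map $T:E\to\mathbb R^n$ with $|G(x)-Tx|\le C\varepsilon\log(2q)\,r$ on $E\cap\mathbb B(0,r)$.*

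*Proof.* Rescale so that $r=1$. Put $\Psi(0)=0$ and
$$\Psi(x)=\tfrac12|x|\big(G(x/|x|)-G(-x/|x|)\big).$$
Then $\Psi(tx)=t\Psi(x)$ for all real $t$. By Lemma 2.3(a), $\Psi=G+O(\varepsilon)$ on the unit ball. It follows that
$$|\Psi(x+y)-\Psi(x)-\Psi(y)|\le C\varepsilon(|x|+|y|),\tag{4.2}$$
first when $|x|+|y|=1$, and then in general by homogeneity.

Let $\mu$ be a probability measure on the unit sphere of $E$. Let $X$ be a centered Gaussian vector with covariance $\Sigma=\int xx^T\,d\mu$. By Lemma 2.4 with $A=\Sigma^{1/2}$, including its statement on kernels, there is a linear map $T$ such that $\Phi=\Psi-T$ satisfies $\|\Phi(X)\|_2\le C\varepsilon$.

By Carathéodory's theorem, there are at most $q^2+2$ unit vectors $x_j\in E$ and convex weights $\lambda_j$ with
$$\sum_j\lambda_jx_jx_j^T=\Sigma,\qquad\sum_j\lambda_j|\Phi(x_j)|^2=\int|\Phi|^2\,d\mu.$$
Add zero weights so that there are $2^p$ terms, with $p\le C\log(2q)$. Take independent standard Gaussians $\gamma_j$. For a dyadic block $D$ of indices, put $X_D=\sum_{j\in D}\sqrt{\lambda_j}\gamma_jx_j$, and let
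$$R_s^2=\sum_{|D|=2^s}\mathbb E|\Phi(X_D)|^2.$$
Then $R_0^2=\int|\Phi|^2\,d\mu$ and $R_p\le C\varepsilon$.

If $D'$ and $D''$ are the halves of a block, then $\Phi(X_{D'})$ and $\Phi(X_{D''})$ are independent. They are also centered, since $\Phi$ is odd, so they are orthogonal in $L^2$. At each block size, $\sum_D\mathbb E|X_D|^2=1$. Thus (4.2) and the triangle inequality give $R_s\le R_{s+1}+C\varepsilon$. We conclude that for every $\mu$,
$$\inf_T\int|\Psi(x)-Tx|^2\,d\mu\le\big(C\varepsilon\log(2q)\big)^2.$$

The integral is continuous and convex in $T$. It is continuous and affine in $\mu$, which ranges over a weak-* compact convex set. By Sion's minimax theorem [S], a single $T$ works for all $\mu$, after increasing $C$. Taking point masses and using homogeneity finishes the proof. ∎

*Proof of Theorem 4.2.* Replacing $f$ by $-f$ if needed, assume $d=m$. Put $\delta=\varepsilon\log(2m)$. We may assume that $\delta$ is less than a small absolute constant, since otherwise any $J$ works. We may also assume (4.1). For a subspace $E$, let
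$$e(E,r)=r^{-1}\max\{|G(x)-x|\mid x\in E,\ |x|\le r\}.$$
Lemma 2.3(a) gives $|e(E,2r)-e(E,r)|\le C\varepsilon$.

**Claim: if $\dim E\le m+1$ and $e(E,r)\le\frac12$, then some $E'$ of the same dimension has $e(E',r)\le C\delta$.**

Take $T$ from Lemma 4.3 with radius $4r$. For $x\in E$ with $|x|=r$, we have $|Tx|\ge(\frac12-C\delta)r\ge r/4$. So $E'=TE$ has the same dimension as $E$. Each $y\in E'$ with $|y|\le r$ equals $Tx$ for some $|x|\le4r$. Then $y=G(x)+O(\delta r)$, and Lemma 2.3(d) gives $G(y)=y+O(\delta r)$. This proves the claim.

It follows that, for each $q\le m+1$, a $q$-dimensional subspace with $e\le\frac12$ exists at radius $r$ if and only if one exists at radius $2r$. By (4.1), at small radii there is one for $q=m$. There is none for $q=m+1$, because such a subspace meets $\ker P_0$ in a nonzero vector.

The same therefore holds at the given radius, which we rescale to $1$. By the claim, there is an $m$-dimensional $E$ with $e(E,1)\le C\delta$. Let $P$ be the orthogonal projection onto $E$.

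Let $x\in E^\perp$ with $|x|\le1$, and put $y=G(x)$. For a unit vector $v\in E$, Lemma 2.3(c) gives
$$\langle y,v\rangle=\langle x,G(v)\rangle+O(\varepsilon)=O(\delta).$$
Thus $|Py|\le C\delta$. Write $y-Py=\alpha u$, with $u\in E^\perp$ a unit vector and $0\le\alpha\le2$. Lemma 2.3(d) and (a) give $\alpha|G(u)-u|\le C\delta$. If $\alpha>0$, then
$$\tfrac12<e(E\oplus\mathbb Ru,1)\le C\delta+C\delta/\alpha.$$
Hence $\alpha\le C\delta$, and so $|G(x)|\le C\delta$.

For any $|x|\le1$ we now have
$$G(x)=G(Px)+G(x-Px)+O(\varepsilon)=Px+O(\delta).$$
Take $J=I-2P$. ∎

**Corollary 4.4.** (Optimal slices) *There is an absolute constant $c_0>0$ with the following property. Suppose $\delta=\varepsilon\log(2d)\le c_0$. Let $f\in\mathcal F(n,m,\varepsilon)$ and $l<0$, and let $U$ be the open ball of radius $4\sqrt{|l|}$ about $0$. Restrict (1.1) to affine spaces that meet $\mathbb B(0,\sqrt{|l|})$. Then its infimum is*
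$$(1+O(\delta))\sqrt{8|l|}<3\sqrt{|l|},$$
*and each of these slices with diameter less than $3\sqrt{|l|}$ is enclosed. One such slice contains $0$.*

*Proof.* Theorem 4.2 gives $Q(x)=\frac12\langle Jx,x\rangle$ with $|f-Q|\le C\delta|l|$ on $U$. The slice by the negative eigenspace of $J$ contains $0$ and lies in $\{|x|^2\le2(1+C\delta)|l|\}$. This proves the upper bound.

Let $S$ contain a point $p$ with $|p|^2\le|l|$, and put $l'=(1-C\delta)l$. Then $Q(p)\ge l/2>l'$. Let $K'$ be the component of $S\cap\{Q>l'\}$ containing $p$. The slice contains $K'\cap U$, and in particular $p$. So it is enclosed whenever its diameter is less than $3\sqrt{|l|}$.

If $K'\not\subset U$, the diameter is at least $3\sqrt{|l|}$. Otherwise $K'$ is bounded, so $Q$ is strictly concave on $S$. Then $S$ meets the positive eigenspace of $J$, and $\max_SQ\ge0$. Since $J\ge-I$, the set $K'$ contains an open ball in $S$ of radius $\sqrt{2|l'|}$. This proves the lower bound. ∎

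## 5. The dimension that can be guaranteed

For $1\le k\le m$, define
$$\Lambda_k(f)=\min_{\dim S=k}\ \max_{x\in S,\ |x|=1}2f(x),$$
where $S$ ranges over linear subspaces. Other radii reduce to this one by rescaling.

For a quadratic in $\mathcal F(n,m,\varepsilon)$, the Courant–Fischer theorem gives $\Lambda_k=-1+O(\varepsilon)$. In Theorem 3.5 with $n\ge2m$, these values instead climb from about $-1$ to about $1$. We show that nothing worse can happen. The first step finds an $m$-dimensional subspace that is good on average.

**Lemma 5.1.** (A subspace fixed on average) *For every $f\in\mathcal F(n,m,\varepsilon)$ there is an $m$-dimensional subspace $E$ such that $\|G(X)-X\|_2\le C\varepsilon$, where $\sqrt m\,X$ is a standard Gaussian vector in $E$.*

*Proof.* We may assume that $\varepsilon$ is less than a small absolute constant, and that (4.1) holds. Let $g$ be a standard Gaussian vector in $\mathbb R^m$. For nonzero $A\in\mathbb R^{n\times m}$, put
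$$\Delta(A)=\frac{\|G(Ag)-Ag\|_2}{\|A\|_F},\qquad\widehat A=\mathbb E[G(Ag)g^T].$$

Suppose $\Delta(A)\le\frac12$. The vector $(\widehat A-A)g$ is the degree-one Hermite component of $G(Ag)-Ag$, so $\|\widehat A-A\|_F\le\frac12\|A\|_F$. We may therefore define
$$A^+=t\widehat A,\qquad t=2\|A\|_F/\|\widehat A\|_F\le4.$$
The matrix $A^+$ depends continuously on $A$ and has twice its Frobenius norm. By Lemma 2.4, $\ker A\subset\ker A^+$ and
$$\|A^+g-tG(Ag)\|_2\le C\varepsilon\|A\|_F.$$
By Lemma 2.3(a) and (d), $G(tG(x))=tG(x)+O(\varepsilon|x|)$. Since $G$ is $2$-Lipschitz, we get $\Delta(A^+)\le C\varepsilon\le\frac12$. So the step can be repeated without accumulating error.

Let $\mathcal D$ be the compact convex set of positive semidefinite $m\times m$ matrices of trace $1$. Let $W$ be an isometry of $\mathbb R^m$ onto the range of $P_0$. For $\Sigma\in\mathcal D$, put
$$A_0(\Sigma)=2^{-p}W\Sigma^{1/2}.$$
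On the range of $P_0$, we have $|G(x)-x|\le\varepsilon|x|$ for small $x$, and $|G(x)-x|\le3|x|$ for all $x$. Since $|\Sigma^{1/2}g|\le|g|$, dominated convergence shows that for one large $p$, $\Delta(A_0(\Sigma))\le\frac12$ for all $\Sigma\in\mathcal D$.

After $p$ steps we obtain a continuous map $\Sigma\mapsto A(\Sigma)$ with
$$\|A(\Sigma)\|_F=1,\qquad\Delta(A(\Sigma))\le C\varepsilon,\qquad\ker\Sigma\subset\ker A(\Sigma).$$

The map $\varphi(\Sigma)=A(\Sigma)^TA(\Sigma)$ sends $\mathcal D$ to itself. We claim that it takes the value $I/m$. This is clear if $m=1$. For $m\ge2$, the relative boundary of $\mathcal D$ consists of its singular matrices. If $\Sigma$ is singular, the kernel inclusion shows that $(1-s)\Sigma+s\varphi(\Sigma)$ is singular for $0\le s\le1$. So this homotopy avoids $I/m$ on the boundary, and $\varphi$ has Brouwer degree $1$ over $I/m$.

Choose $\Sigma$ with $\varphi(\Sigma)=I/m$. Let $E$ be the range of $A(\Sigma)$, and take $X=A(\Sigma)g$. ∎

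We recall the inequality that turns this average bound into a uniform one.

**Theorem 5.2.** (Gordon's inequality) [G] *Let $B$ be a nonempty closed subset of the unit sphere of $\mathbb R^m$. Let $g\in\mathbb R^m$ and $\Gamma\in\mathbb R^{q\times m}$ have independent standard Gaussian entries. Then*
$$\mathbb E\min_{x\in B}|\Gamma x|\ge\frac q{\sqrt{q+1}}-\mathbb E\max_{x\in B}\langle g,x\rangle.$$

**Theorem 5.3.** (Worst-case min-max values) *For every $f\in\mathcal F(n,m,\varepsilon)$ and $1\le k\le m$,*
$$\Lambda_k(f)\le\frac{2k}m-1+C\big(\varepsilon+m^{-1/2}\big).\tag{5.1}$$
*If $n\ge2m$ and $C_0/\log(2m)\le\varepsilon\le\frac12$, then*
$$\sup_{f\in\mathcal F(n,m,\varepsilon)}\Lambda_k(f)=\frac{2k}m-1+O(\varepsilon).$$
*In this range, the largest dimension $k$ for which $\Lambda_k(f)<0$ is guaranteed is $(\frac12+O(\varepsilon))m$.*

*Proof.* Take $E$ and $X$ from Lemma 5.1. For $s>0$, let
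$$B_s=\{x\in E\mid|x|=1,\ |G(x)|\le s\}.$$
For $x\in B_s$, Lemma 2.3(c) gives
$$\langle X,x\rangle\le\langle G(X),x\rangle+|G(X)-X|\le s|X|+C\varepsilon(1+|X|^2)+|G(X)-X|.$$
So if $B_s$ is nonempty, $\mathbb E\max_{x\in B_s}\langle\sqrt mX,x\rangle\le(s+C_1\varepsilon)\sqrt m$ for an absolute constant $C_1$. Choose
$$s=\sqrt{1-k/m}-C_1\varepsilon-2/\sqrt m.$$

If $s\le0$, then $1-k/m\le C(\varepsilon+m^{-1/2})$. In this case (5.1) follows from $2f\le1+\varepsilon$ on the unit sphere.

Suppose $s>0$, and put $q=m-k$. If $B_s$ is nonempty, the expectation above is at most $\sqrt q-2<q/\sqrt{q+1}$. By Theorem 5.2, some linear map $E\to\mathbb R^q$ then has a kernel disjoint from $B_s$. Whether or not $B_s$ is empty, $E$ thus has a $k$-dimensional subspace on whose unit sphere $|G(x)|>s$. On that sphere, Lemma 2.3(c) gives
$$2f(x)\le1-2s^2+C\varepsilon\le2k/m-1+C(\varepsilon+m^{-1/2}).$$
This proves (5.1).

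In the stated range, $d=m$ and $m^{-1/2}=O(\varepsilon)$. Theorem 3.5(a) supplies the matching lower bound. ∎

## 6. Conclusion and conjectures

For functions with nearly isometric gradient, the existence of enclosed slices is guaranteed when $\varepsilon\log(2d)$ is small, and can fail completely when it is large. Beyond this threshold, the $\mathcal C^2$ assumption in [P, Theorem 7.10] cannot be replaced by (2.1). Even for smooth functions, the spectral bounds alone do not determine a level from which the method has an enclosed slice to work with. Below the threshold, we have proved that good slices exist, but we have not proved a convergence rate for the iteration.

We leave the following questions open.

- Does the threshold value of $\varepsilon$, multiplied by $\log d$, have a limit as $d\to\infty$?
- For $m>n/2$, is the bound in Theorem 3.5(a) the worst possible? We conjecture that it is, up to $O(\varepsilon)$.
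- Suppose affine spaces are replaced by images of polynomial maps. How must their degree grow with $m$ to recover all $m$ dimensions?

## References

[ELP] P. Enflo, J. Lindenstrauss and G. Pisier, On the "three space problem", *Math. Scand.* 36 (1975).

[G] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, Springer, 1988.

[J] F. John, Rotation and strain, *Comm. Pure Appl. Math.* 14 (1961).

[K] N. J. Kalton, A remark on quasi-isometries, *Proc. Amer. Math. Soc.* 131 (2003).

[KN] A. Khovanskii and D. Novikov, On affine hypersurfaces with everywhere nondegenerate second quadratic form, arXiv:math/0203202.

[KP] N. J. Kalton and N. T. Peck, Twisted sums of sequence spaces and the three space problem, *Trans. Amer. Math. Soc.* 255 (1979).

[LP] A. S. Lewis and C. H. J. Pang, Level set methods for finding critical points of mountain pass type, arXiv:0906.4466.

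[M] E. Matoušková, Almost isometries of balls, *J. Funct. Anal.* 190 (2002).

[P] C. H. J. Pang, Level set methods for finding saddle points of general Morse index, arXiv:1001.0925.

[S] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958).

[SZZ] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946.
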